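\documentclass[reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{On uniform asymptotics and limit cycles in nested Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schlemm studied the probability of seeing the expected number of successes at stage $k$ of a nested sequence of Bernoulli trials of length $n$, keeping either $k$ or $n$ fixed and allowing non-integer numbers of successes. We show that his formula for fixed $k$ holds uniformly in $k$, with or without rounding, whenever the initial probability $p$ satisfies $np(1-p)\to\infty$. For fixed $p$ we determine its largest relative error asymptotically. We then settle the long-run behaviour when the expected number is rounded to the nearest integer. For every $n\geq2$ and $p\in(0,1)$, the probabilities converge to one of at most two cycles. They have a limit for every $p$ only for a set of $n$ of density $(4-\sqrt5)/3$, and every period occurs for a set of $n$ of positive density.
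\end{abstract}

\maketitle

\section{Introduction and main results}

A probability can be compared with experience only through finitely many trials, and the outcome of the comparison is itself random. An event of probability $p$ occurs exactly $m$ times in $n$ independent trials with probability
\[
b_n(m,p)=\binom nm p^m(1-p)^{n-m}.
\]
One may call the whole run a success if $m$ is the expected number, repeat the run $n$ times, and continue in the same way. \citet{schlemm} introduced this nested scheme in connection with the frequentist interpretation of probability. He defined the binomial coefficient for real $m\in[0,n]$ through the Gamma function and considered the recursion
\[
p_{0,n}=p,\qquad p_{k,n}=P_n(p_{k-1,n}),\qquad\text{where } P_n(p)=b_n(np,p).
\]
Throughout we write $\eps=(2\pi n)^{-1/3}$. Schlemm's first theorem says that, for fixed $k\geq1$ and fixed $p\in(0,1)$, the ratio of $p_{k,n}$ to
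\begin{equation}\label{eq-a}
a_k=[p(1-p)]^{(-1/2)^k}(2\pi n)^{-[1-(-1/2)^k]/3}=\eps\,[p(1-p)/\eps]^{(-1/2)^k}
\end{equation}
tends to one as $n\to\infty$, in symbols $p_{k,n}\sim a_k$. His second theorem says that, for fixed $n$ and $k\to\infty$, the numbers $p_{k,n}$ converge to the unique fixed point $p_n\in(0,1)$ of $P_n$, and that $p_n\sim\eps$.

These theorems have no error terms and do not cover the case in which $k$ and $n$ grow together. Moreover, $np_{k-1,n}$ is usually not an integer, and so not a possible number of successes. The probabilities of actual events are given by
\[
q_{0,n}=p,\qquad q_{k,n}=Q_n(q_{k-1,n}),\qquad\text{where } Q_n(p)=b_n(\lfloor np+1/2\rfloor,p).
\]
Schlemm mentions rounding to the nearest integer but does not pursue it, and we know of no later work on either recursion. For a single step, complete expansions of $b_n(m,p)$ with $m-np$ bounded are available when $p$ stays in a compact subset of $(0,1)$; see \citet{elezovic}. In the nested scheme the success probability leaves every such set after one step.

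Our first result removes the restriction to fixed $k$ and $p$. It applies to $p_{k,n}$, to $q_{k,n}$, and to any other way of rounding up or down.

\begin{theorem}\label{thm-uniform}
There is an absolute constant $n_0$ with the following property. Let $n\geq n_0$ and $v=np(1-p)\geq2$, and put $\eta=v^{-1/2}+n^{-1/4}$. Let $r_0=p$ and $r_k=b_n(m_k,r_{k-1})$, where the real numbers $m_k\in[0,n]$ satisfy $|m_k-nr_{k-1}|\leq1$. Then, for all $k\geq1$ and with absolute implied constants,
\begin{equation}\label{eq-first}
\log(r_k/a_k)=O(n^{-1/3}+2^{-k}\eta),
\end{equation}
and more precisely
\begin{equation}\label{eq-second}
\log(r_k/a_k)=-\sum_{j=1}^{k-1}(-1/2)^{k-j}a_j+O(n^{-2/3}+2^{-k}\eta^2).
\end{equation}
In particular, $r_k\sim a_k$ uniformly in $k\geq1$ as $v\to\infty$. For fixed $p\in(0,1)$ and $n\to\infty$,
\begin{equation}\label{eq-sharp}
\sup_{k\geq1}\left|\frac{r_k}{a_k}-1\right|\sim\frac12\left(\frac{p(1-p)}{2\pi n}\right)^{1/4}.
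\end{equation}
\end{theorem}

The condition $v\to\infty$ is necessary already for $p_{1,n}\sim a_1$, as we note after the proof. The theorem also locates the transition between Schlemm's two regimes. By \eqref{eq-a}, for fixed $p$ and $k=k(n)\geq1$ we have $r_k\sim(2\pi n)^{-1/3}$ if and only if $2^k/\log n\to\infty$. Without rounding there is an explicit bound for each $n\geq2$.

\begin{theorem}\label{thm-rate}
For $n\geq2$, $1/n\leq p\leq1-1/n$ and $k\geq1$,
\[
\left|\log\frac{p_{k,n}}{p_n}\right|\leq2^{-k}\left|\log\frac{p(1-p)}{p_n(1-p_n)}\right|\leq2^{-k}\log n.
\]
As $n\to\infty$, we have $P_n'(p_n)\to-1/2$, so that $1/2$ is the best rate independent of $n$, and
\begin{equation}\label{eq-pn}
p_n=\eps+\frac{\eps^2}3+\frac{3-\pi}9\,\eps^3+O(\eps^4).
\end{equation}
\end{theorem}

With rounding, the conclusion of Schlemm's second theorem can fail, and the next result says what takes its place. A \emph{cycle} is a periodic orbit of $Q_n$ contained in $(0,1)$. Periods are always minimal, and a fixed point is a cycle of period one. The sequence $q_{k,n}$ \emph{converges to a cycle} if $q_{k,n}-Q_n^k(p')\to0$ for some point $p'$ of that cycle. Powers and products of maps denote compositions.

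\begin{theorem}\label{thm-cycles}
For every $n\geq2$, the map $Q_n$ has either exactly one cycle, or exactly two cycles whose periods are consecutive integers. For every $p\in(0,1)$, the sequence $q_{k,n}$ converges to a cycle as $k\to\infty$. All points of the cycles equal $p_n+O(1/n)$.
\end{theorem}

The case $n=1$ must be excluded, since $Q_1(p)=\max(p,1-p)$. Which periods occur is governed by the fractional part of $np_n$, and our last result gives their frequencies. Let $g_s(y)=y(1-y)/2-s$, and for $j\geq0$ define the polynomials
\begin{equation}\label{eq-phipsi}
\varphi_j(s)=g_s^j(1/2-s),\qquad \psi_j(s)=g_s^j\bigl((1-s-s^2)/2\bigr).
\end{equation}
We shall see that each has exactly one positive zero. We denote these zeros by $\sigma_j$ and $\tau_j$, respectively.

\begin{theorem}\label{thm-density}
The number of $n\in[2,N]$ for which $\lim_{k\to\infty}q_{k,n}$ exists for every $p\in(0,1)$ is
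\[
\frac{4-\sqrt5}{3}\,N+O(N^{2/3}).
\]
The number of $n\in[2,N]$ for which $Q_n$ has a cycle of period $h$ is $\delta_hN+O(N^{2/3})$, uniformly in $h\geq1$, where
\[
\delta_1=\frac23,\qquad \delta_h=\frac23(\tau_{h-2}-\sigma_{h-1})>0\quad(h\geq2).
\]
In particular $\delta_2=1/3$, and $2^h\delta_h$ has a finite positive limit as $h\to\infty$.
\end{theorem}

Thus the conclusion that the probabilities converge for every $p$ survives rounding for about $58.8$ per cent of all $n$. For a set of $n$ of density $1/3$ there is no cycle of period one, and the probabilities converge for no $p\in(0,1)$. The uniformity in $h$ shows that every period up to $\frac13\log_2N-O(1)$ occurs for some $n\leq N$.

A succession of cycles with periods $1,2,3,\ldots$, in which neighbouring periods may coexist, is known as \emph{period incrementing}. It occurs in families of maps with one increasing and one decreasing contracting branch. The phenomenon goes back to Leonov; see \citet{avrutin} and the survey of \citet[Section~2.3]{granados}. The second case in the proof of Lemma~\ref{lem-two} is a version of that known argument. The map $Q_n$ has $n+1$ branches, all but two of them non-monotone, and the main new step is to reduce its dynamics to two branches for every $n\geq3$.

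\section{Proofs}

We use Stirling's formula in Binet's form \citep[Section~12.31]{ww}. For $x>0$,
\[
\log\Gamma(x+1)=(x+1/2)\log x-x+\tfrac12\log2\pi+\mu(x),\qquad \mu(x)=\int_0^\infty\omega(t)\ee^{-xt}\,\dd t,
\]
where
\[
\omega(t)=\frac1t\left(\frac12-\frac1t+\frac1{\ee^t-1}\right)=\sum_{j\geq1}\frac{2}{t^2+4\pi^2j^2}.
\]
These expressions show that $0<\omega(t)<\min\{1/12,1/(2t)\}$ and $\omega(t)=1/12+O(t^2)$. Hence
\begin{equation}\label{eq-mu}
0<\mu(x)<\frac1{12x},\qquad 0<-\mu'(x)<\frac1{12x^2},\qquad 0<\mu''(x)<\frac1{2x^2},
\end{equation}
and $\mu(x)=1/(12x)+O(x^{-3})$. We write $V(x)=x(n-x)/n$. Contractions are always understood with respect to the metric $\rho(x,y)=|\log(x/y)|$.

\begin{lemma}\label{lem-stirling}
Let $n\geq2$. For $p\in(0,1)$ and $m,x\in(0,n)$,
\begin{align}
\log P_n(p)&=-\tfrac12\log\bigl(2\pi np(1-p)\bigr)+\mu(n)-\mu(np)-\mu(n-np),\label{eq-P}\\
\log b_n(m,x/n)&=\log P_n(m/n)-\int_m^x\frac{t-m}{V(t)}\,\dd t.\label{eq-int}
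\end{align}
The function $P_n$ is symmetric about $1/2$ and non-increasing on $(0,1/2]$, and for $p,p'\in(0,1/2]$,
\begin{equation}\label{eq-lip}
\rho\bigl(P_n(p),P_n(p')\bigr)\leq\tfrac12\rho\bigl(p(1-p),p'(1-p')\bigr)\leq\tfrac12\rho(p,p').
\end{equation}
It maps $[1/n,1-1/n]$ into $[1/n,1/2]$, and into $[1/n,4/9]$ if $n\geq3$.
\end{lemma}

\begin{proof}
Binet's formula gives \eqref{eq-P}, and \eqref{eq-int} follows by differentiating in $x$. From \eqref{eq-P} we obtain
\begin{equation}\label{eq-deriv}
\frac{P_n'(p)}{P_n(p)}=-\frac{1-2p}{2p(1-p)}+n\bigl[\mu'(n-np)-\mu'(np)\bigr].
\end{equation}
For $p\leq1/2$, the bounds on $\mu''$ place the last term between $0$ and $(1-2p)/(2p(1-p))$. This gives the monotonicity and, after integration, \eqref{eq-lip}.

The maximum of $P_n$ on $[1/n,1-1/n]$ is $P_n(1/n)=(1-1/n)^{n-1}$. This sequence begins with $1/2,4/9$ and decreases to $1/\ee$. The minimum is $P_n(1/2)$, which by \eqref{eq-lip} is at least $2P_n(1/n)\sqrt{n-1}/n$. This bound equals $1/n$ for $n=2$, and exceeds $1/n$ for $n\geq3$ because $2\sqrt2>\ee$.
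\end{proof}

This lemma is all we need for the first two theorems.

\begin{proof}[Proof of Theorem~\ref{thm-uniform}]
Suppose that $V(x)\geq2$ and $|m-x|\leq1$. Since $|V'|\leq1$, we have $|V(t)-V(x)|\leq1$ for $t$ between $m$ and $x$. In particular $V(m)\geq1$, so $1\leq m\leq n-1$. Lemma~\ref{lem-stirling}, \eqref{eq-mu} and the identity $1/m+1/(n-m)=1/V(m)$ give $b_n(m,x/n)\leq1/2$ and
\begin{equation}\label{eq-step}
\log b_n(m,x/n)=-\tfrac12\log\bigl(2\pi V(x)\bigr)+O(1/V(x)).
\end{equation}
As $V\leq n/4$, it follows that $b_n(m,x/n)\geq cn^{-1/2}$ with an absolute constant $c>0$. If $n_0$ is large enough, induction therefore gives $r_k\leq1/2$ and $V(nr_k)\geq2$ for all $k\geq1$. Thus \eqref{eq-step} applies at every stage.

Next we show that
\begin{equation}\label{eq-abound}
a_j=O(\eps+4^{-j}\eta),\qquad j\geq1.
\end{equation}
This is clear for $a_1=(2\pi v)^{-1/2}$ and $a_2=[p(1-p)/(2\pi n)]^{1/4}$. For $j\geq3$ put $t=2^{3-j}\leq1$ and $z=\frac14\log(1/\eps)$. Since $\eps^3\leq p(1-p)\leq1$, \eqref{eq-a} gives
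\[
a_j\leq\eps\,\ee^{tz}\leq2\eps\cosh(tz)\leq2\eps(1+t^2\ee^z)=2\eps+2t^2\eps^{3/4},
\]
which proves \eqref{eq-abound}.

Let $\Delta_k=\log(r_k/a_k)$. Then $\Delta_1=O(1/v)$. For $k\geq2$ we have $a_k=(2\pi na_{k-1})^{-1/2}$, so \eqref{eq-step} yields
\[
\Delta_k=-\tfrac12\Delta_{k-1}-\tfrac12\log(1-r_{k-1})+O\bigl(1/(nr_{k-1})\bigr).
\]
The last two terms are bounded, whence $\Delta_k=O(1)$. Consequently $r_{k-1}=a_{k-1}(1+O(|\Delta_{k-1}|))$ and $1/(nr_{k-1})=O(a_k^2)$, and so
\begin{equation}\label{eq-Delta}
\Delta_k+\tfrac12\Delta_{k-1}=\tfrac12a_{k-1}+O\bigl(a_{k-1}|\Delta_{k-1}|+a_{k-1}^2+a_k^2\bigr).
\end{equation}
By \eqref{eq-abound} the right-hand side is $O(\eps+4^{-k}\eta)$, and solving the linear recursion gives \eqref{eq-first}. With \eqref{eq-first}, the error term in \eqref{eq-Delta} becomes $O(\eps^2+4^{-k}\eta^2)$. Solving the recursion again gives \eqref{eq-second}.

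For fixed $p$ we have $\eta^2=O(n^{-1/2})$, and $a_j=O(n^{-5/16})$ uniformly over $j\geq1$ with $j\neq2$. By \eqref{eq-second}, $\Delta_1$ and $\Delta_2$ are $O(n^{-1/2})$, while $\Delta_k=-(-1/2)^{k-2}a_2+O(n^{-5/16})$ uniformly in $k\geq3$. This proves \eqref{eq-sharp}.
\end{proof}

Since $\mu$ is decreasing and $n\min(p,1-p)\leq2v$, \eqref{eq-P} also gives $\log(p_{1,n}/a_1)\leq-\mu(2v)$. Hence $p_{1,n}\sim a_1$ forces $v\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
By Lemma~\ref{lem-stirling}, $P_n$ maps $[1/n,1/2]$ into itself, so $p_n$ lies in this interval. By symmetry we may assume that $p\leq1/2$. Apply the first inequality of \eqref{eq-lip} to the first step, and the bound $\frac12\rho(p,p')$ to the remaining steps. This gives the first estimate of the theorem. The second holds because $p(1-p)$ and $p_n(1-p_n)$ lie in $[1/(2n),1/4]$.

At $p=p_n$, \eqref{eq-P} reads
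\[
p_n=\eps(1-p_n)^{-1/3}\exp\bigl(\tfrac23[\mu(n)-\mu(np_n)-\mu(n-np_n)]\bigr).
\]
The exponent is bounded, so $p_n$ is of exact order $\eps$. Then $\mu(n)-\mu(n-np_n)=O(\eps^4)$ by \eqref{eq-mu}, and the exponent equals $-\pi\eps^3/(9p_n)+O(\eps^4)$. It follows that $p_n=\eps+O(\eps^2)$ and
\[
\frac{p_n}{\eps}=1+\frac{p_n}3+\frac{2p_n^2}9-\frac{\pi\eps^2}9+O(\eps^3).
\]
Two substitutions give \eqref{eq-pn}. Finally, if $|p-p_n|\leq1/n$ and $n$ is large, then $P_n(p)=p(1+O(\eps^2))$ by \eqref{eq-lip}. Hence \eqref{eq-deriv} and \eqref{eq-mu} give
\begin{equation}\label{eq-slope}
P_n'(p)=-\tfrac12+O(\eps),\qquad |p-p_n|\leq1/n.
\end{equation}
In particular $P_n'(p_n)\to-1/2$.
\end{proof}

We turn to the rounded recursion, for which it is convenient to use the variable $x=np$. In the next three lemmas $n\geq3$, and $m$ denotes an integer. Put
\[
F(x)=nQ_n(x/n),\qquad F_m(x)=nb_n(m,x/n),\qquad I=[1/2,4n/9],
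\]
so that $F=F_m$ on $[m-1/2,m+1/2)$. For $m\geq1$ let $C_m=[m-1/2,m+1/2]\cap I$; only non-empty sets $C_m$ are considered. By a half-integer we mean an element of $\mathbb Z+1/2$.

\begin{lemma}\label{lem-branches}
The following statements hold.
\begin{enumerate}
\item[(i)] $F(I)\subset I$, and every orbit of $F$ starting in $(0,n)$ enters $I$.
\item[(ii)] On $C_m$, the map $F_m$ is a contraction with constant $9/10$. It is strictly increasing to the left of $m$ and strictly decreasing to the right of $m$, and its minimum on $C_m$ is attained at $m-1/2$.
\item[(iii)] If $m\geq1$ and $d=m+1/2\in I$, then $1<F_m(d)/F_{m+1}(d)<(m+1)/d$.
\item[(iv)] Let $x\in C_m$ and $x'\in C_{m'}$. If $m'>m$, then $F_{m'}(x')/x'<F_m(x)/x$. If $m'\geq m+2$, then $x'F_{m'}(x')>xF_m(x)$.
\item[(v)] No composition of one or more of the maps $F_0,\ldots,F_n$ fixes a half-integer.
\end{enumerate}
\end{lemma}

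\begin{proof}
(i) Let $1/2\leq x<n-1/2$ and $m=\lfloor x+1/2\rfloor$. Between $m$ and $x$ we have $V\geq V(1/2)\geq5/12$, so the integral in \eqref{eq-int} lies in $[0,3/10]$. By Lemma~\ref{lem-stirling},
\begin{equation}\label{eq-range}
1/2<\ee^{-3/10}nP_n(1/2)\leq F(x)\leq4n/9.
\end{equation}
If $0<x<1/2$, then $F(x)=n(1-x/n)^n\in(n/2,n)$. If $n-1/2\leq x<n$, then $F(x)/n=(x/n)^n\geq1/2$. Repeated $n$th powers tend to zero, so in both cases the orbit eventually reaches $[n/2,n-1/2)$.

(ii) We have $xF_m'(x)/F_m(x)=(m-x)/(1-x/n)$, which has the sign of $m-x$ and has modulus at most $9/10$ on $C_m$. Since $V$ increases on $I$, \eqref{eq-int} shows that $F_m(m+t)\geq F_m(m-t)$ whenever $t\geq0$ and $m+t\in C_m$. This locates the minimum.

(iii) The quotient equals $\bigl(1+\frac1{2d}\bigr)\big/\bigl(1+\frac1{2(n-d)}\bigr)$, and $d<n-d$.

(iv) By (ii), $F_m(x)/x$ is strictly decreasing and $W_m(x)=xF_m(x)$ is strictly increasing on $C_m$. Together with (iii) this gives the first claim. For the second, let $j\geq2$ with $j+1/2\in I$, and put $l=n-j$. Direct substitution gives
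\[
\frac{W_{j+1}(j+\frac12)}{W_{j-1}(j-\frac12)}
=\frac{(j+\frac12)^2}{j(j+1)}\cdot\frac{l(l+1)}{(l+\frac12)\sqrt{l^2-\frac14}}\cdot
\left(\frac{j+\frac12}{j-\frac12}\right)^{j}\cdot\left(\frac{l-\frac12}{l+\frac12}\right)^{l-1/2}.
\]
The first two factors exceed one. So does the product of the last two, because $(1+1/z)^z<\ee<(1+1/z)^{z+1/2}$ for all $z>0$. Combining this with (iii), we obtain
\[
\min_{C_j}W_j<\max_{C_{j-1}}W_{j-1}<\min_{C_{j+1}}W_{j+1}.
\]
The second inequality proves the claim for $m'=m+2$. The minima increase with $j$, so the claim follows for larger $m'$.

(v) Let $\nu$ be the $2$-adic valuation. Legendre's formula gives $\nu\bigl(\binom nm\bigr)\leq\log_2n<n-1$. If $p$ is rational and $\nu(p)\leq-1$, then $\nu(1-p)=\nu(p)$, and therefore
\[
\nu(b_n(m,p))<n-1+n\nu(p)\leq\nu(p).
\]
A half-integer $x$ has $\nu(x/n)\leq-1$, and each application of a map $F_m$ lowers this valuation strictly.
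\end{proof}

Call an integer $m\geq1$ \emph{critical} if $d=m+1/2$ lies in $I$ and $F_{m+1}(d)<d\leq F_m(m)$. In that case we write
\begin{equation}\label{eq-LR}
L=F_m,\qquad R=F_{m+1},\qquad u=R(d),\qquad J=[u,d).
\end{equation}
The next lemma shows that only the two branches $L$ and $R$ can prevent convergence.

\begin{lemma}\label{lem-reduce}
The only integer that can be critical is $\lfloor np_n\rfloor$. The map $F$ has at most one fixed point in $I$, and the limit of a convergent orbit in $I$ is a fixed point. If an orbit in $I$ does not converge, then there is a critical integer and the orbit visits $J$.
\end{lemma}

\begin{proof}
Let $m$ be critical. Then $nP_n(m/n)=F_m(m)>m$, so $m<np_n$ by the monotonicity of $P_n$. If $m+1\in I$, then $F_{m+1}(m+1)/(m+1)<F_{m+1}(d)/d<1$, so $np_n<m+1$. If $m+1\notin I$, the same inequality follows from $p_n\leq4/9$. Thus $m=\lfloor np_n\rfloor$.

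By Lemma~\ref{lem-branches}(ii) and (iv), $F(x)/x$ is strictly decreasing on $I$, so there is at most one fixed point. The limit of a convergent orbit is fixed by any branch that the orbit uses infinitely often. By Lemma~\ref{lem-branches}(v) it is not a half-integer. Hence $F$ is continuous at the limit and fixes it.

Now let $(x_k)$ be an orbit in $I$ with $A=\liminf x_k<\limsup x_k=B$. Choose a subsequence along which $x_{k+1}\to B$, the branch applied to $x_k$ is always the same $F_m$, and $x_k$ tends to some $\xi$. Do the same for $A$. We obtain
\[
\xi\in C_m\cap[A,B],\quad F_m(\xi)=B,\qquad \xi'\in C_{m'}\cap[A,B],\quad F_{m'}(\xi')=A.
\]
Since $B/\xi\geq1\geq A/\xi'$ and $\xi B\geq AB\geq\xi'A$, Lemma~\ref{lem-branches}(iv) gives $m\leq m'\leq m+1$. If $m'=m$, then $\rho(A,B)\leq\frac9{10}\rho(\xi,\xi')\leq\frac9{10}\rho(A,B)$, which is impossible. So $m'=m+1$. With $d=m+1/2$ and $u=F_{m+1}(d)$, Lemma~\ref{lem-branches}(ii) gives
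\[
u\leq A\leq\xi\leq d\leq\xi'\leq B\leq F_m(m).
\]
As $u\neq d$ by Lemma~\ref{lem-branches}(v), the integer $m$ is critical. Moreover, parts (ii) and (iii) of that lemma give
\[
B=L(\xi)\leq L(d)\,d/\xi\leq L(d)\,d/u<m+1.
\]
The orbit therefore stays below $m+1$ from some time on. It uses both $L$ and $R$ infinitely often, so at some step it passes from $[d,m+1)$ to a point below $d$. That point is at least $R(d)=u$, and hence lies in $J$.
\end{proof}

It remains to follow the orbits that start in $J$.

\begin{lemma}\label{lem-two}
Suppose that $m$ is critical, and put
\[
j_-=\min\{j\geq0:R^jL(d)<d\},\qquad j_+=\min\{j\geq0:R^jL(u)<d\}.
\]
These numbers are finite, and $j_-\leq j_+\leq j_-+1$. For each $h$ in the set $\{j_-+1,j_++1\}$, exactly one periodic orbit of $F$ of period $h$ meets $J$. Every orbit starting in $J$ converges to one of these periodic orbits. Any fixed point of $F$ in $I$ lies in $J$.
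\end{lemma}

\begin{proof}
Items (i)--(v) refer to Lemma~\ref{lem-branches}. Since $F(m)>m$ and $F(d)<d$, a fixed point $x^*\in I$ lies in $(m,d)$. Then $x^*=L(x^*)>L(d)>u$ by (ii) and (iii), which proves the last assertion.

We next show that $L\geq L(d)$ on $[u,d]$. With $l=n-m$ we have
\[
\frac{u}{L(m)}=\frac{d}{m+1}\left(1+\frac1{2m}\right)^m\left(1+\frac1{2l-1}\right)^{-(l-1)}\geq\frac d{m+1}\,\ee^{1/2-1/(8m)}\,\ee^{-1/2}.
\]
Since $L(m)\geq d$ and $d^2>m(m+1)$, this gives $u>m-1/8$. In particular $[u,d]\subset C_m$. For $m-1/8\leq x\leq m$, \eqref{eq-int} yields
\[
\log\frac{L(m)}{L(x)}\leq\frac1{128\,V(m-1/8)}<\frac1{8V(d)}\leq\log\frac{L(m)}{L(d)},
\]
where we used $V(d)/V(m-1/8)\leq d/(m-1/8)<2$. On $[m,d]$ the map $L$ decreases. Hence $L([u,d])=[L(d),w]$ for some $w$, and $w\in I$ by (i).

By (ii) and (iii), $w\leq L(d)(d/u)^{9/10}<L(d)\,d/u<m+1$. On the interval $[d,w]$, which may be empty, $F$ therefore equals $R$ and is a strictly increasing contraction. Moreover,
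\begin{equation}\label{eq-star}
u\leq R(x)\leq ux/d<L(d),\qquad x\in[d,w].
\end{equation}
Since $u/d<1$, every orbit starting in $[d,w]$ decreases until it enters $J$. In particular $j_-$ and $j_+$ are finite. By (v) we have $L(d)\neq d$, which leaves two cases.

\emph{Case 1: $L(d)<d$.} Here $j_-=0$, and $L$ has a fixed point $x^*\in(m,d)$. It lies in $J_0=[L(d),d)\subset J$. As $\rho(L(d),x^*)<\rho(d,x^*)$, every $x\in J_0$ satisfies $\rho(L(x),x^*)\leq\rho(x,x^*)<\rho(d,x^*)$, and so $L(d)\leq L(x)<d$. Thus $J_0$ is invariant, and all orbits in it converge to $x^*$.

If $w<d$, then $F(J)\subset J_0$ and $j_+=0$, and we are done. Otherwise, \eqref{eq-star} shows that $R$ maps $[d,w]$ into $J$. So $H=LR$ is a contraction from $[d,w]$ into $[L(d),w]$, and its fixed points have period two under $F$. An orbit that starts in $J$ and avoids $J_0$ alternates between $J$ and $[d,w]$. Its terms in $[d,w]$ form an orbit of $H$, and hence converge to a fixed point of $H$. Now $H(x)/x$ is strictly decreasing and $H(w)\leq w$. Therefore $H$ has exactly one fixed point if $H(d)=L(u)\geq d$, and none otherwise. These alternatives correspond to $j_+=1$ and $j_+=0$.

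\emph{Case 2: $L(d)>d$.} By (iii), $u>d^2/(m+1)>m$, so $L$ is strictly decreasing on $[u,d]$. Let $j=j_-\geq1$. By monotonicity, $R^iL(x)\in[d,w]$ for all $x\in[u,d]$ and $0\leq i<j$. Hence $T=R^jL$ is a strictly decreasing contraction on $[u,d]$. It agrees with $F^{j+1}$ on $J$, and $u\leq T(d)<d$.

If $T(u)<d$, then $j_+=j$ and $T$ maps $[u,d]$ into $J$. On $J$ it is the first-return map of $F$. Its unique fixed point gives a periodic orbit of period $j+1$ that attracts all of $J$.

Otherwise $T(u)>d$, because $T(u)=R^jLR(d)\neq d$ by (v). Let $z\in(u,d)$ satisfy $T(z)=d$. For $x\in[u,z]$, the points $R^iL(x)$ with $0\leq i\leq j$ all lie in $[d,w]$. By \eqref{eq-star}, $RL(x)<L(d)$. Applying $R$ to both sides $j$ times, which preserves the inequality, we find $RT(x)<T(d)<d$. So $j_+=j+1$, and the first-return map to $J$ is $RT$ on $[u,z]$ and $T$ on $(z,d)$.

The strictly decreasing contraction $RT$ sends $z$ to $u$, and therefore maps $[u,z]$ into itself. Likewise $T$ sends $z$ to $d$, and therefore maps $(z,d]$ into $(z,d)$. Apply the contraction principle on $[u,z]$ and on $[z,d]$, noting that $T$ fixes neither $z$ nor $d$. We obtain one periodic orbit of period $j+2$, which attracts $[u,z]$, and one of period $j+1$, which attracts $(z,d)$.
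\end{proof}

The lemma makes the periods easy to compute. For $n=4$, the integer $m=1$ is critical, with $u\approx1.32$, $L(d)\approx1.46$ and $L(u)\approx1.59$, so the periods one and two coexist. For $n=9$, the integer $m=2$ is critical, with $u\approx2.30$, $L(d)\approx2.56$ and $RL(u)\approx2.39$, so the only period is two.

\begin{proof}[Proof of Theorem~\ref{thm-cycles}]
For $n=2$, every orbit in $(0,1)$ reaches $[1/4,3/4)$, by the argument for the two outer branches in Lemma~\ref{lem-branches}(i). This interval is invariant, and on it $1-2Q_2(p)=(1-2p)^2$. So every orbit converges to $1/2$.

Let $n\geq3$. Every orbit of $F$ in $(0,n)$ enters $I$ and stays there. If no integer is critical, Lemma~\ref{lem-reduce} shows that all orbits converge to the same fixed point. If there is a critical integer, then every orbit either converges to a fixed point, which lies in $J$, or visits $J$. The first two assertions now follow from Lemma~\ref{lem-two}.

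For the last assertion we may assume that $n$ is large. By \eqref{eq-range} and \eqref{eq-P}, every point $p$ of a cycle satisfies $np(1-p)\geq2$. Letting $k\to\infty$ along multiples of the period in \eqref{eq-first}, we see that $p=\eps(1+O(\eps))$. Two applications of \eqref{eq-step} then give $\rho(Q_n(p),P_n(p))=O(\eps^2)$. If $D$ is the maximum of $\rho(p,p_n)$ over the cycle, \eqref{eq-lip} yields $D\leq D/2+O(\eps^2)$. Hence $p-p_n=O(\eps^3)=O(1/n)$.
\end{proof}

Before proving the last theorem we collect the properties of the polynomials \eqref{eq-phipsi}.

\begin{lemma}\label{lem-roots}
On $[0,\infty)$, the functions $\varphi_j$ and $\psi_j$ are strictly decreasing and at most $1/2$. Each has exactly one positive zero, and
\[
\tau_0=\frac{\sqrt5-1}2>\sigma_0=\frac12>\tau_1>\sigma_1=\frac{\sqrt5-2}2>\tau_2>\sigma_2>\cdots.
\]
There is a constant $K>0$ such that $\sigma_j\sim\tau_j\sim K2^{-j-1}$ as $j\to\infty$.
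\end{lemma}

\begin{proof}
The function $g_s(y)$ is strictly increasing in $y\leq1/2$, strictly decreasing in $s$, and at most $1/8-s$. The first sentence follows by induction. We have $\varphi_j(0)=\psi_j(0)=y_j>0$, where $y_0=1/2$ and $y_{j+1}=y_j(1-y_j)/2$, and both polynomials are negative at $s=1$. So the positive zeros exist, are unique and lie in $(0,1)$. For $0<s<1$ we have $\psi_1(s)<\varphi_0(s)<\psi_0(s)$. Applying $g_s^j$ gives $\psi_{j+1}(s)<\varphi_j(s)<\psi_j(s)$, whence $\tau_{j+1}<\sigma_j<\tau_j$. The three explicit values follow from the definitions, since $\varphi_1(s)=1/8-s-s^2/2$.

We have $y_j\leq2^{-j-1}$, so $2^jy_j\to K=\frac12\prod_{i\geq0}(1-y_i)>0$. This is the standard product formula for the logistic map; see \citet[Section~1]{finch}. Fix $j$, let $s=\sigma_j$, and put $D_i=y_i-\varphi_i(s)$ for $0\leq i\leq j$. Then $0\leq\varphi_i(s)\leq y_i$ and $0\leq D_0\leq s$, and for $i<j$,
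\[
D_{i+1}=s+\tfrac12D_i\bigl(1-y_i-\varphi_i(s)\bigr).
\]
By induction $0\leq D_i\leq2s$, and so $2s-D_{i+1}\leq\frac12(2s-D_i)+2^{-i}s$. It follows that $0\leq2s-D_j\leq(j+1)2^{1-j}s$. Since $D_j=y_j$, we obtain $\sigma_j\sim y_j/2$. The same argument applies with $\psi_i$ and $\tau_j$ in place of $\varphi_i$ and $\sigma_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-density}]
We may disregard a bounded number of values of $n$. Put
\[
m=\lfloor np_n\rfloor,\qquad \theta=np_n-m,\qquad s=\frac98-\frac32\,\theta\in\left(-\frac38,\frac98\right].
\]
For large $n$ we have $m\geq1$ and $d=m+1/2\in I$. Define $L$, $R$ and $u$ by \eqref{eq-LR}, whether or not $m$ is critical. By \eqref{eq-slope},
\[
L(m)=m+\tfrac32\theta+O(\eps),\qquad R(m+1)=m+\tfrac32\theta-\tfrac12+O(\eps).
\]
For $|t-d|\leq2$ we have $V(t)=np_n(1+O(\eps))$. Hence \eqref{eq-int} gives $F_i(x)=F_i(i)-(x-i)^2/2+O(\eps)$ for $i\in\{m,m+1\}$ and $|x-d|\leq2$. That is, for $|y|\leq2$,
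\begin{equation}\label{eq-limit}
L(d+y)-d=\tfrac12-s-\tfrac12y(1+y)+O(\eps),\qquad R(d+y)-d=g_s(y)+O(\eps).
\end{equation}
In particular,
\begin{equation}\label{eq-four}
\begin{aligned}
u-d&=-s+O(\eps), & L(m)-d&=\tfrac58-s+O(\eps),\\
L(d)-d&=\varphi_0(s)+O(\eps),\qquad & L(u)-d&=\psi_0(s)+O(\eps).
\end{aligned}
\end{equation}
Choose $\kappa=C\eps$, with an absolute constant $C$, so that all error terms in \eqref{eq-limit} and \eqref{eq-four} have modulus at most $\kappa/2$. Then $m$ is not critical if $s<-\kappa$, and it is critical if $\kappa<s<5/8-\kappa$.

Suppose that $m$ is critical and $s>\kappa$. We claim that
\[
\varphi_j(s+\kappa)\leq R^jL(d)-d\leq\varphi_j(s-\kappa),\qquad 0\leq j\leq j_-.
\]
For $j=0$ this follows from \eqref{eq-four}. For $j<j_-$, the number $y=R^jL(d)-d$ lies in $[0,1/2]$, and $g_{s+\kappa}(y)\leq R(d+y)-d\leq g_{s-\kappa}(y)$. The claim for $j+1$ follows because $g_{s\pm\kappa}$ increase on $(-\infty,1/2]$. Since $\psi_0'\leq-1/2$ on $[0,\infty)$, the same argument gives $\psi_j(s+\kappa)\leq R^jL(u)-d\leq\psi_j(s-\kappa)$ for $0\leq j\leq j_+$. With the convention $\sigma_{-1}=\tau_{-1}=\infty$, the definition of $j_\pm$ now yields
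\begin{equation}\label{eq-j}
\sigma_{j_-}-\kappa<s\leq\sigma_{j_--1}+\kappa,\qquad \tau_{j_+}-\kappa<s\leq\tau_{j_+-1}+\kappa.
\end{equation}

By Lemmas~\ref{lem-reduce} and~\ref{lem-two}, each property in the first column below holds if and only if $m$ is critical and the condition in the second column is satisfied.
\[
\begin{array}{l|l|l}
\text{property of }Q_n & \text{condition} & \text{interval}\\ \hline
\text{some orbit in }(0,1)\text{ has no limit} & j_+\geq1 & (0,\tau_0)\\
\text{there is no cycle of period one} & j_-\geq1 & (0,\sigma_0)\\
\text{there is a cycle of period }h\geq2 & j_-\leq h-1\leq j_+ & (\sigma_{h-1},\tau_{h-2})
\end{array}
\]
All these intervals are contained in $(0,5/8)$. Fix a row, and suppose that $s$ is at distance more than $\kappa$ from $0$ and from both endpoints of its interval. If $s$ belongs to the interval, then $m$ is critical and \eqref{eq-j} forces the condition. Conversely, if the property holds, then $s>\kappa$ and \eqref{eq-j} places $s$ in the interval.

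It remains to count, which we do by the classical argument for Fej\'er's equidistribution theorem. By \eqref{eq-pn}, $np_n=X(n)+O(n^{-1/3})$, where
\[
X(t)=\frac1{2\pi}\left[(2\pi t)^{2/3}+\frac13(2\pi t)^{1/3}+\frac{3-\pi}9\right].
\]
The function $X$ is increasing and concave, so its inverse $Y$ has a positive increasing derivative. Let $E$ be an arc of $\mathbb R/\mathbb Z$ of length $|E|$. The set of $t\in[1,N]$ with $X(t)\in E$ modulo one consists of $O(N^{2/3})$ intervals. By the second mean value theorem, their total length is
\[
\int_{X(1)}^{X(N)}\mathbf 1_E(y)\,Y'(y)\,\dd y=|E|(N-1)+O\bigl(1/X'(N)\bigr)=|E|N+O(N^{1/3}).
\]
They therefore contain $|E|N+O(N^{2/3})$ integers, uniformly in $E$. In particular, only $O(M^{2/3})$ integers $n\in(M,2M]$ have $X(n)$ within $O(n^{-1/3})$ of a given point modulo one. Summing over dyadic blocks shows that there are $O(N^{2/3})$ such $n\leq N$.

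For each row of the table, the values of $n$ excluded above and the replacement of $np_n$ by $X(n)$ thus change the count by $O(N^{2/3})$, uniformly in $h$. An interval of values of $s$ corresponds to an interval of values of $\theta$ that is $2/3$ as long. So the three properties have the densities
\[
\tfrac23\tau_0=\tfrac13(\sqrt5-1),\qquad \tfrac23\sigma_0=\tfrac13,\qquad \tfrac23(\tau_{h-2}-\sigma_{h-1}),
\]
each with error $O(N^{2/3})$ in the counting function. Taking complements in the first two cases gives the stated counts. Finally, Lemma~\ref{lem-roots} shows that $\delta_h>0$, that $\delta_2=1/3$, and that $2^h\delta_h\to2K/3$.
\end{proof}

\end{document}
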